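\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, mathtools, amssymb, amsthm, upgreek}
\usepackage{enumitem}
\usepackage[sort]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{example*}{Logistic example}
\newtheorem{construction}[theorem]{Construction}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Sl}{\mathtt{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Cov}{Cov}
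\DeclareMathOperator{\Dob}{Dob}
\DeclareMathOperator{\dist}{dist}

\title{Wasserstein de-initialization of slice sampling\\ without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
	Wasserstein de-initialization reduces uniform slice sampling on $\R^d$ to a one-dimensional Markov chain, provided that the uniform distribution on a slice is a Lipschitz function of the volume radius of the slice.
	We prove this property for the sublevel sets of every strongly convex potential with Lipschitz gradient, with a constant that depends only on the condition number $\kappa$.
	Hence the sampler converges in Euclidean 1-Wasserstein distance at the optimal rate $d/(d+1)$, with a prefactor of at most $5(\kappa+1)/4$.
	The order $\kappa$ is optimal, although Gaussian targets only require $\sqrt{\kappa}$.
	For a single step, the worst Wasserstein Lipschitz constant over all dimensions is exactly $(\kappa+1)/2$.
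\end{abstract}

\section{Introduction}

Uniform slice sampling (see e.g.\ \citealp{neal2003}) alternates between drawing a level below the current value of the target density and drawing a point uniformly from the corresponding super level set, the slice.
Its spectral gap depends only on the volumes of the slices \citep{natarovskii2021}.
The Euclidean Wasserstein distance also sees their shapes.
A small gain in volume may occur far away from the bulk of a slice, and then mass has to travel a long way.
The next example shows a typical situation.

\begin{example*}
	The posterior $\pi$ of a logistic regression with standard normal prior and signed covariates $a_1, \ldots, a_k \in \R^d$ has density
	\[
		p(x) \propto \exp\Big(-\frac{\|x\|^2}{2} - \sum_{i=1}^k \ln\big(1 + e^{-\langle a_i, x\rangle}\big)\Big), \qquad x \in \R^d.
	\]
	The Hessian of $-\ln p$ has its eigenvalues between $1$ and $\kappa := 1 + \frac14 \|\sum_i a_i a_i^T\|_{\mathrm{op}}$.
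	The slices are convex, but their shape changes with the level, and in general there is no explicit map that transports the uniform distribution on one slice to that on another.
\end{example*}

Extending the de-initialization framework of \cite{roberts2001}, \cite{hasenpflug2026} splits the Wasserstein analysis of slice sampling into two conditions.
The first concerns a real-valued Markov chain and involves only volumes.
The second, condition (ii) of the ergodicity criterion in Section 4.3 of that paper, bounds the Wasserstein distance between the uniform distributions on two slices in terms of their volumes.
It is verified there by explicit couplings, for concentric ellipsoids, geodesic balls and pairs of antipodal balls.
For log-concave targets whose slices are concentric ellipsoids with axis ratio $\sqrt{\kappa}$, the slice sampling kernel $\Sl$ is found to satisfy
\begin{equation}\label{Eq: elliptical}
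	W_1(\mu \Sl^n, \pi) \leq \sqrt{\kappa}\, \Big(\frac{d}{d+1}\Big)^n W_1(\mu, \pi).
\end{equation}

We ask how fast the uniform distribution on a slice can move if nothing but the condition number is known, and whether ellipsoids are the worst case.
Our main result, Theorem \ref{Thm: slices}, bounds this speed independently of the dimension.
For every target with a strongly convex and smooth potential of condition number $\kappa$ it implies
\begin{align}
	W_1(\mu \Sl, \nu \Sl) &\leq \frac{\kappa+1}{2}\, W_1(\mu, \nu), \label{Eq: intro one step}\\
	W_1(\mu \Sl^n, \nu \Sl^n) &\leq \frac{5(\kappa+1)}{4}\, \Big(\frac{d}{d+1}\Big)^n W_1(\mu, \nu), \qquad n \in \N. \label{Eq: intro n steps}
\end{align}
The constant in \eqref{Eq: intro one step} is the best one that holds in all dimensions.
The rate in \eqref{Eq: intro n steps} is optimal for each single target, and the prefactor cannot be lowered below $(\kappa+1)/2$.
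In particular, \eqref{Eq: elliptical} fails for general targets as soon as $\kappa>1$.
We prove corresponding statements for the $q$-Wasserstein distances with $q \in [1,2]$, and a version of \eqref{Eq: intro n steps} for heavy-tailed targets.

All earlier Euclidean contraction estimates for uniform slice sampling that we know of rely on symmetry.
Besides \eqref{Eq: elliptical}, these are the results of \cite{natarovskii2021} for rotationally invariant log-concave densities and of \cite{schaer2023} for standard multivariate $t$-distributions.
Such estimates are the input of perturbation bounds \citep{rudolf2018}.
For instance, \cite{gierich2026} assume Wasserstein contraction of an ideal slice sampler to bound the bias of an approximate one.
On the geometric side, \cite{eldan2014} bound the Wasserstein distance between two convex bodies by their Brunn--Minkowski deficit, with constants that grow with the dimension, and \cite{dolera2023} give Lipschitz criteria for general kernels in terms of Poincar\'e constants.
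Our argument starts instead from a variational inequality of a type known from optimal transport under a density constraint \citep{maury2010, dimarino2016}.
We apply it in both directions, after a linear distortion adapted to the covariance of the slice.
What remains is the isotropic constant of the slice, which is bounded by the solution of Bourgain's slicing problem \citep{klartag2025}.
This last input is needed for \eqref{Eq: intro n steps}, but not for \eqref{Eq: intro one step}.

Section \ref{S: Preliminaries} fixes the setting and states the results that we take from the literature.
The distance between slices is estimated in Section \ref{S: Slices}.
Section \ref{S: Ergodicity} derives the convergence bounds, and Section \ref{S: Lower bounds} the lower bounds.
Three elementary lemmas are deferred to the appendix.

\section{Preliminaries}\label{S: Preliminaries}

\subsection{General notation}

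We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $I$ for the identity matrix, and $\|Z\|_q := (\E \|Z\|^q)^{1/q}$ for a random vector $Z$.
The Lebesgue measure on $\R^d$ is $\lambda_d$, and $\omega_d$ is the volume of the unit ball.
The circle constant is printed as $\uppi$, to distinguish it from the target $\pi$.

By a \emph{convex body} we mean a non-empty, bounded, open, convex set $\K \subseteq \R^d$.
Its \emph{volume radius} is $\rad(\K) := (\lambda_d(\K)/\omega_d)^{1/d}$.
If $X$ is uniformly distributed on $\K$, we denote its covariance matrix by $\Cov(\K)$.
Among sets of given volume the centred ball minimizes the moments of $\|X\|$, so
\begin{equation}\label{Eq: ball moments}
	\E \|X\|^q \geq \frac{d}{d+q} \rad(\K)^q,
\end{equation}
with equality for centred balls.
The \emph{isotropic constant} of $\K$, and its ratio to that of a ball, are
\[
	\iota(\K) := \frac{(\det \Cov(\K))^{1/(2d)}}{\lambda_d(\K)^{1/d}}
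	\qquad \text{and} \qquad
	\Lambda(\K) := \frac{\sqrt{d+2}\, (\det \Cov(\K))^{1/(2d)}}{\rad(\K)}.
\]
Let $\Lambda_*$ be the supremum of $\Lambda(\K)$ over all convex bodies in all dimensions.
Since normal distributions maximize the entropy for a given covariance, a ball has isotropic constant at least $(2\uppi e)^{-1/2}$, and so $\Lambda(\K) \leq \sqrt{2\uppi e}\,\iota(\K)$.
\cite{klartag2025} prove that $\iota(\K)$ is bounded by a universal constant, and \citet[Corollary 1.2]{kipp2026} give the explicit bound $\iota(\K) < \sqrt{2}/e$.
Hence
\begin{equation}\label{Eq: slicing}
	\Lambda_* \leq 2\sqrt{\uppi/e} < 2.16.
\end{equation}
The bound $\iota(\K) \leq 1/e$ announced by \cite{openai2026} would improve this to $\Lambda_* < 1.53$. We do not use it.

\subsection{Wasserstein distances}

For $q \in [1, \infty)$ let $W_q(\mu, \nu)$ be the infimum of $\|X-Y\|_q$ over all couplings $(X,Y)$ of two probability measures $\mu, \nu$ on a Euclidean space.
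This distance increases with $q$ and is lower semi-continuous under weak convergence.
For mixtures with respect to a probability measure $\zeta$ it satisfies
\begin{equation}\label{Eq: mixtures}
	W_q\Big(\int \mu_t\, \zeta(\d t), \int \nu_t\, \zeta(\d t)\Big)^q \leq \int W_q(\mu_t, \nu_t)^q\, \zeta(\d t),
\end{equation}
see \citet[Theorem 4.8]{villani2009}.
The \emph{Dobrushin coefficient} of a Markov kernel $Q$ on $\R^d$ is
\[
	\Dob_q(Q) := \sup_{x \neq y} \frac{W_q\big(Q(x, \cdot), Q(y, \cdot)\big)}{\|x-y\|}.
\]
By \eqref{Eq: mixtures}, it is the smallest constant $C$ such that $W_q(\mu Q, \nu Q) \leq C\, W_q(\mu, \nu)$ for all $\mu, \nu$.

We use the following description of optimal couplings.

\begin{theorem}[\citealp{brenier1991, mccann1997}]\label{Thm: Brenier}
	The uniform distributions on two convex bodies $\K, \K'$ have a unique $W_2$-optimal coupling.
	It has the form $(X, \nabla \phi(X))$ for a convex Lipschitz function $\phi: \R^d \to \R$, whose Hessian in the sense of Alexandrov satisfies $\det \nabla^2 \phi = \lambda_d(\K')/\lambda_d(\K)$ almost everywhere on $\K$.
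\end{theorem}

Recall also that the distributional Hessian of a convex function is a measure with values in the positive semi-definite matrices.
The Alexandrov Hessian is the density of its absolutely continuous part \citep[Sections 6.3 and 6.4]{evans1992}.

\subsection{Slice sampling and de-initialization}

The shape of the slices is described by a potential, whose minimum we place at the origin.

\begin{assumption}\label{A: potential}
	Let $0 < m \leq L < \infty$, and let $V: \R^d \to [0, \infty)$ with $V(0) = 0$ be such that $V - m\|\cdot\|^2/2$ and $L\|\cdot\|^2/2 - V$ are convex.
	Set
	\[
		\kappa := \frac{L}{m}, \qquad A_\kappa := \frac{\kappa+1}{2\sqrt{\kappa}}, \qquad \Lambda_\kappa := \min\{\Lambda_*, A_\kappa\}.
	\]
\end{assumption}

The number $A_\kappa^2$ is the constant in Kantorovich's inequality.
Under Assumption \ref{A: potential} the gradient $\nabla V$ exists and is $L$-Lipschitz.
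For all $x,y \in \R^d$ we have
\begin{gather}
	\langle \nabla V(x), x\rangle \geq V(x) + \frac{m}{2}\|x\|^2, \qquad \|\nabla V(x)\|^2 \leq 2L\, V(x), \label{Eq: basic convexity}\\
	\langle \nabla V(y) - \nabla V(x), y-x\rangle \geq \frac{mL}{m+L} \|y-x\|^2 + \frac{1}{m+L} \|\nabla V(y) - \nabla V(x)\|^2, \label{Eq: cocoercivity}
\end{gather}
see \citet[Section 2.1, in particular Theorem 2.1.12]{nesterov2004}.

For $u > 0$ let $\K_u := \{V < u\}$, let $U_u$ be the uniform distribution on $\K_u$, and let $r(u) := \rad(\K_u)$.
We set $U_0 := \delta_0$ and $r(0) := 0$.
The set $\K_u$ lies between the centred balls of radii $\sqrt{2u/L}$ and $\sqrt{2u/m}$, and $r$ is concave by the Brunn--Minkowski inequality.
Thus $r$ is an increasing homeomorphism of $[0, \infty)$, and $u \mapsto U_u$ is continuous with respect to $W_2$.
We use
\[
	\rho := r \circ V: \R^d \to [0, \infty)
\]
as a substitute for the radial coordinate.

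\begin{assumption}\label{A: target}
	In addition to Assumption \ref{A: potential}, let $\pi(\d x) \propto p(x) \lambda_d(\d x)$ with an integrable function $p = \psi \circ V$, where $\psi: [0, \infty) \to (0, \infty)$ is continuous and strictly decreasing.
\end{assumption}

The main case is $p = e^{-V}$.
From a state $x$, the \emph{uniform slice sampler} $\Sl$ draws $\xi$ uniformly from $(0,1)$, and then draws the next state uniformly from $\{p > \xi p(x)\}$.
It leaves $\pi$ invariant.

\begin{construction}\label{C: radii}
	Write $p = \varphi \circ \rho$ with $\varphi := \psi \circ r^{-1}$, and set
	\[
		T_\xi(a) := \varphi^{-1}\big(\xi \varphi(a)\big) \geq a, \qquad D(a, \cdot) := U_{r^{-1}(a)}, \qquad a \geq 0,\ \xi \in (0,1).
	\]
	The slice $\{p > \xi p(x)\}$ has volume radius $T_\xi(\rho(x))$, and $D(a, \cdot)$ is the uniform distribution on the slice of volume radius $a$.
	If $X \sim D(a, \cdot)$ with $a>0$, then $\mathbb{P}(\rho(X) < ab) = b^d$ for $b \in [0,1]$.
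	So let $\xi_1, B_1, \xi_2, B_2, \ldots$ be independent, where $\xi_k$ is uniform on $(0,1)$ and $\mathbb{P}(B_k < b) = b^d$.
	For $X_0 \sim \mu$ independent of these, define
	\[
		R_1 := T_{\xi_1}\big(\rho(X_0)\big), \qquad R_{k+1} := T_{\xi_{k+1}}(B_k R_k), \qquad k \in \N.
	\]
	Then $R_n$ has the distribution of the volume radius of the $n$th slice.
	Denoting this distribution by $\Pi(\mu, n)$, we have $\mu \Sl^n = \Pi(\mu, n) D$.
\end{construction}

In the terminology of \cite{hasenpflug2026}, $\Pi$ is \emph{$q$-Wasserstein de-initializing} for $\Sl$ with constant $C$ if
\begin{equation}\label{Eq: de-initialization}
	W_q\big(D(a, \cdot), D(b, \cdot)\big) \leq C\, |a-b|, \qquad \forall a,b \geq 0.
\end{equation}
The main theorem of that paper, here an instance of \eqref{Eq: mixtures}, then gives
\begin{equation}\label{Eq: de-initialization bound}
	W_q(\mu \Sl^n, \nu \Sl^n) \leq C\, W_q\big(\Pi(\mu, n), \Pi(\nu, n)\big).
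\end{equation}
For $q = 1$, inequality \eqref{Eq: de-initialization} is the condition (ii) mentioned in the introduction, with exponent $\alpha = 1/d$.

\section{The Wasserstein distance between slices}\label{S: Slices}

The following theorem measures the distance between two slices first by their levels and then by their volumes.

\begin{theorem}\label{Thm: slices}
	Under Assumption \ref{A: potential}, the following bounds hold for all $u,v \geq 0$.
	\begin{enumerate}[label=\alph*)]
		\item $W_2(U_u, U_v) \leq A_\kappa\, \big|\sqrt{2u/m} - \sqrt{2v/m}\big|$.
		\item $W_2(U_u, U_v) \leq \Lambda_\kappa A_\kappa \sqrt{d/(d+2)}\; |r(u) - r(v)|$.
	\end{enumerate}
	In particular, under Assumption \ref{A: target} and for every $q \in [1,2]$, the mapping $\Pi$ is $q$-Wasserstein de-initializing for $\Sl$ with constant $\Lambda_\kappa A_\kappa \sqrt{d/(d+2)}$.
\end{theorem}

For $\kappa = 1$ the slices are balls and part b) is an equality.
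For general $\kappa$, neither part holds in all dimensions with a constant below $A_\kappa$, see Theorem \ref{Thm: lower bound}.

\subsection{A variational inequality}

For $u > 0$ and $X \sim U_u$ set $\tau(u) := \E(u - V(X)) > 0$.
This quantity plays the role of a temperature, as the first part of the next lemma shows.

\begin{lemma}\label{L: moments}
	Impose Assumption \ref{A: potential}. Let $u > 0$ and $X \sim U_u$.
	\begin{enumerate}[label=\alph*)]
		\item We have $\E \nabla V(X) = 0$, and $\E \langle \nabla V(X), PX\rangle = \tau(u) \tr P$ for all $P \in \R^{d \times d}$.
		\item All eigenvalues of $\Cov(\K_u)$ are at least $\tau(u)/L$.
		\item The left derivative $r'_-$ of $r$ satisfies $\sqrt{2mu}\; \|X\|_2\; r'_-(u) \leq r(u)$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	Write $\tau = \tau(u)$.
	If $f: \R^d \to \R$ is Lipschitz, then $f \cdot (u-V)_+$ is Lipschitz with compact support, so its gradient integrates to zero.
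	This means
	\begin{equation}\label{Eq: integration by parts}
		\E\big[f(X) \nabla V(X)\big] = \E\big[(u - V(X)) \nabla f(X)\big].
	\end{equation}

	\textit{Ad a):} Apply \eqref{Eq: integration by parts} to $f = 1$ and to the coordinate functions.

	\textit{Ad b):} For a unit vector $\vartheta$, the choice $f = \langle \vartheta, \nabla V\rangle$ gives $\E \langle \vartheta, \nabla V(X)\rangle^2 \leq L \tau$.
	By a) and the Cauchy--Schwarz inequality,
	\[
		\tau^2 = \Big(\E\big[\langle \vartheta, \nabla V(X)\rangle \langle \vartheta, X - \E X\rangle\big]\Big)^2 \leq L \tau\, \langle \vartheta, \Cov(\K_u) \vartheta\rangle.
	\]

	\textit{Ad c):} Concavity gives $r(u-t) \leq r(u) - t\, r'_-(u)$, and hence
	\[
		\tau = \int_0^u \Big(\frac{r(u-t)}{r(u)}\Big)^d\, \d t \leq \int_0^\infty \Big(1 - \frac{t\, r'_-(u)}{r(u)}\Big)_+^d\, \d t = \frac{r(u)}{(d+1)\, r'_-(u)}.
	\]
	On the other hand, a) and \eqref{Eq: basic convexity} give $d\tau \geq u - \tau + m\|X\|_2^2/2$.
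	Therefore
	\[
		\frac{r(u)}{r'_-(u)} \geq (d+1)\tau \geq u + \frac{m}{2}\|X\|_2^2 \geq \sqrt{2mu}\, \|X\|_2. \qedhere
	\]
\end{proof}

The measure $U_u$ minimizes $\int V\, \d\mu$ among the probability measures with density at most $1/\lambda_d(\K_u)$.
The Lagrange multiplier of this constraint is $(u-V)_+$, which corresponds to the pressure in the crowd motion model of \cite{maury2010}.
The next lemma is a first order optimality condition for this problem.
For $P = I$ and equal volumes it is a special case of an inequality of \cite{dimarino2016}.
Its proof follows the transport arguments of \cite{mccann1997} and \cite{cordero2002}.

\begin{lemma}\label{L: variational inequality}
	Impose Assumption \ref{A: potential}.
	Let $u > 0$, and let $(X,Y)$ be the $W_2$-optimal coupling of $U_u$ and the uniform distribution on a convex body $\K'$.
	Then every symmetric positive definite matrix $P$ satisfies
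	\[
		\E \langle \nabla V(X), PY\rangle \geq d\, \tau(u)\, (\det P)^{1/d}\, \frac{\rad(\K')}{r(u)}.
	\]
\end{lemma}

\begin{proof}
	Write $Y = \nabla \phi(X)$ as in Theorem \ref{Thm: Brenier}.
	The distributional divergence of $P \nabla \phi$ is a non-negative measure, and its absolutely continuous part has density $\tr(P \nabla^2 \phi)$.
	The inequality of arithmetic and geometric means for the eigenvalues of $P^{1/2} \nabla^2 \phi\, P^{1/2}$ gives
	\[
		\tr(P \nabla^2 \phi) \geq c := d\, (\det P)^{1/d}\, \frac{\rad(\K')}{r(u)} \qquad \text{almost everywhere on } \K_u.
	\]
	Consequently, every smooth, compactly supported function $f \geq 0$ satisfies
	\[
		-\int_{\R^d} \langle \nabla f, P \nabla \phi\rangle\, \d\lambda_d \geq c \int_{\K_u} f\, \d\lambda_d.
	\]
	Since $\nabla \phi$ is bounded, mollification extends this inequality to $f = (u-V)_+$.
	It remains to divide by $\lambda_d(\K_u)$.
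\end{proof}

\subsection{The speed of the slices}

We now apply Lemma \ref{L: variational inequality} from both ends of the optimal coupling of two nearby slices.
Taking $P = I$ would bound the speed through the trace of the covariance matrix.
A better choice of $P$ replaces the arithmetic mean of the eigenvalues by their geometric mean, with the same constant.

\begin{proposition}\label{P: speed}
	Under Assumption \ref{A: potential} we have for all $u > 0$
	\[
		\limsup_{v \to u} \frac{W_2(U_u, U_v)}{|r(v) - r(u)|}
		\leq A_\kappa\, \frac{\sqrt{d}\, (\det \Cov(\K_u))^{1/(2d)}}{r(u)}
		= A_\kappa\, \Lambda(\K_u) \sqrt{\frac{d}{d+2}}.
	\]
\end{proposition}

\begin{proof}
	Fix $u$ and a symmetric matrix $M$ with $\tr M = d$.
	For $v \neq u$ let $(X,Y)$ be the optimal coupling of $U_u$ and $U_v$, and set
	\[
		G := \nabla V(Y) - \nabla V(X), \qquad \varepsilon := \frac{r(v) - r(u)}{r(v) + r(u)}, \qquad P_\pm := I \pm \varepsilon M.
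	\]
	If $v$ is close to $u$, then $P_+$ and $P_-$ are positive definite.
	The number $\varepsilon$ is chosen such that
	\[
		c := \frac{r(v)}{r(u)} = \frac{1+\varepsilon}{1-\varepsilon} = \frac{\tr P_+}{\tr P_-}.
	\]
	Set $\Gamma(P) := \tr P - d (\det P)^{1/d}$.
	We use Lemma \ref{L: moments}.a) for both levels, and Lemma \ref{L: variational inequality} for both $(X,Y)$ and $(Y,X)$. This gives
	\begin{align*}
		\E \langle G, P_- Y - P_+ X\rangle
		&= \tau(v) \tr P_- - \E \langle \nabla V(Y), P_+ X\rangle + \tau(u) \tr P_+ - \E \langle \nabla V(X), P_- Y\rangle\\
		&\leq \tau(v) \Big(\tr P_- - \frac{d}{c} (\det P_+)^{1/d}\Big) + \tau(u) \Big(\tr P_+ - c\, d\, (\det P_-)^{1/d}\Big)\\
		&= \frac{\tau(v)}{c}\, \Gamma(P_+) + c\, \tau(u)\, \Gamma(P_-).
	\end{align*}
	From $\ln \det P_\pm = \pm \varepsilon d - \varepsilon^2 \tr(M^2)/2 + O(|\varepsilon|^3)$ we get
	\[
		\Gamma(P_\pm) = \frac{\varepsilon^2}{2} \big(\tr(M^2) - d\big) + O(|\varepsilon|^3) = \frac{\varepsilon^2}{2} \|M - I\|_F^2 + O(|\varepsilon|^3).
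	\]
	Observe that $P_- Y - P_+ X = Y - X - \varepsilon M(X+Y)$, that $\E G = 0$, and that $\tau$ is continuous.
	With $Z := X + Y - \E(X+Y)$ we therefore obtain, as $v \to u$,
	\begin{align*}
		\E \langle G, Y - X\rangle
		&\leq \varepsilon\, \E \langle G, MZ\rangle + \varepsilon^2 \tau(u) \|M-I\|_F^2 + o(\varepsilon^2)\\
		&\leq \frac{\|G\|_2^2}{m+L} + \frac{m+L}{4}\, \varepsilon^2 \|MZ\|_2^2 + \varepsilon^2 \tau(u) \|M-I\|_F^2 + o(\varepsilon^2).
	\end{align*}
	We bound the left hand side from below by \eqref{Eq: cocoercivity}, and the terms containing $\|G\|_2^2$ cancel.
	Moreover, $\|Y - X\|_2 \to 0$ implies $\|MZ\|_2^2/4 \to \tr(M \Cov(\K_u) M)$.
	As $(m+L)^2/(mL) = 4A_\kappa^2$, this leaves
	\[
		W_2(U_u, U_v)^2 \leq 4 \varepsilon^2 A_\kappa^2 \Big(\tr\big(M \Cov(\K_u) M\big) + \frac{\tau(u)}{m+L} \|M - I\|_F^2 + o(1)\Big).
	\]
	By Lemma \ref{L: moments}.b), all eigenvalues of $\Cov(\K_u)$ exceed $\tau(u)/(m+L)$.
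	So Lemma \ref{L: matrix} provides a matrix $M$ for which the bracket is at most $d (\det \Cov(\K_u))^{1/d} + o(1)$.
	The claim follows, because $2\varepsilon/(r(v) - r(u)) \to 1/r(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm: slices}]
	By continuity it suffices to consider positive levels.
	Let $u > 0$ and $X \sim U_u$.
	Comparing the geometric and the arithmetic mean of the eigenvalues gives
	\begin{equation}\label{Eq: determinant and trace}
		\sqrt{d}\, (\det \Cov(\K_u))^{1/(2d)} \leq \big(\tr \Cov(\K_u)\big)^{1/2} \leq \|X\|_2.
	\end{equation}

	\textit{Ad a):}
	Since $r$ is concave and increasing, $\limsup_{v \to u} |r(v) - r(u)|/|v-u| = r'_-(u)$.
	Proposition \ref{P: speed}, inequality \eqref{Eq: determinant and trace} and Lemma \ref{L: moments}.c) yield
	\[
		\limsup_{v \to u} \frac{W_2(U_u, U_v)}{\big|\sqrt{2v/m} - \sqrt{2u/m}\big|} \leq A_\kappa\, \frac{\|X\|_2}{r(u)}\; r'_-(u)\, \sqrt{2mu} \leq A_\kappa.
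	\]
	Now apply Lemma \ref{L: local to global} to the curve $t \mapsto U_{mt^2/2}$.

	\textit{Ad b):}
	We apply Proposition \ref{P: speed} and Lemma \ref{L: local to global} to the curve $a \mapsto U_{r^{-1}(a)}$.
	Since $\Lambda(\K_u) \leq \Lambda_*$ by definition, we only have to show $\Lambda(\K_u) \leq A_\kappa$.
	Couple $X$ optimally with a uniform point $Y$ of the centred ball of radius $r(u)$.
	We use, in this order, \eqref{Eq: cocoercivity} for the points $0$ and $X$, Lemma \ref{L: moments}.a), and Lemma \ref{L: variational inequality}:
	\[
		\frac{\|X\|_2\, \|\nabla V(X)\|_2}{A_\kappa} \leq \E \langle \nabla V(X), X\rangle = d\,\tau(u) \leq \E \langle \nabla V(X), Y\rangle \leq \|\nabla V(X)\|_2\, \|Y\|_2.
	\]
	Hence $\|X\|_2 \leq A_\kappa \sqrt{d/(d+2)}\, r(u)$, and \eqref{Eq: determinant and trace} gives $\Lambda(\K_u) \leq A_\kappa$.
\end{proof}

\section{Applications}

We first combine Theorem \ref{Thm: slices} with the de-initialization bound \eqref{Eq: de-initialization bound}.
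Afterwards we show that little is lost in doing so.

\subsection{Wasserstein ergodicity}\label{S: Ergodicity}

For $N \in (0, \infty]$ we call $p$ \emph{$N$-admissible} if the function
\[
	h := \begin{cases} p^{-1/N}, & N < \infty,\\ -\ln p, & N = \infty, \end{cases}
\]
is convex.
Thus $\infty$-admissible means log-concave.
For $N = \infty$ we read $1/N$ as $0$ and $N/(N-q)$ as $1$.

\begin{theorem}\label{Thm: ergodicity}
	Impose Assumption \ref{A: target}, and let $q \in [1,2]$.
	\begin{enumerate}[label=\alph*)]
		\item If $p = e^{-V}$, then $\Dob_q(\Sl) \leq (\kappa+1)/2$.
		\item If $p$ is $N$-admissible for some $N \in (d+q, \infty]$, then for all $n \in \N$ and all probability measures $\mu, \nu$ on $\R^d$
		\[
			W_q(\mu \Sl^n, \nu \Sl^n) \leq \gamma\, \Lambda_\kappa\, \frac{\kappa+1}{2}\; \theta^n\, W_q(\mu, \nu),
		\]
		where
		\[
			\theta := \Big(\frac{d}{d+q} \cdot \frac{N}{N-q}\Big)^{1/q} < 1
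			\qquad \text{and} \qquad
			\gamma := \Big(\frac{d}{d+2}\Big)^{1/2} \Big(\frac{d+q}{d}\Big)^{1/q} \leq \frac{2}{\sqrt{3}}.
		\]
	\end{enumerate}
\end{theorem}

The factor $\gamma$ equals $1$ for $q = 2$, and it tends to $1$ as $d \to \infty$.
By \eqref{Eq: slicing} we always have $\gamma \Lambda_\kappa < 5/2$, which gives \eqref{Eq: intro n steps}.

The proof requires two Lipschitz estimates.
The second one is the convexity argument that \cite{natarovskii2021} and \cite{schaer2023} use for radial profiles.

\begin{lemma}\label{L: Lipschitz}
	Impose Assumption \ref{A: target}.
	\begin{enumerate}[label=\alph*)]
		\item For all $x,y \in \R^d$ we have
		$|\rho(x) - \rho(y)| \leq \big|\sqrt{2V(x)/m} - \sqrt{2V(y)/m}\big| \leq \sqrt{\kappa}\, \|x-y\|$.
		\item If $p$ is $N$-admissible, then $T_\xi$ is $\xi^{-1/N}$-Lipschitz for all $\xi \in (0,1)$.
	\end{enumerate}
\end{lemma}

\begin{proof}
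	\textit{Ad a):}
	Away from the origin the gradient of $\sqrt{2V/m}$ is $\nabla V/\sqrt{2mV}$.
	By \eqref{Eq: basic convexity} its norm is at most $\sqrt{\kappa}$, which proves the second inequality.
	From \eqref{Eq: basic convexity} we also get $\langle \nabla V(x), x\rangle \geq \|x\| \sqrt{2mV(x)}$, so the radial derivative of $\sqrt{2V/m}$ is at least $1$.
	For a unit vector $\vartheta$ let $b_u(\vartheta) \geq 0$ be the solution of $V(b\vartheta) = u$.
	It follows that $|b_u(\vartheta) - b_v(\vartheta)| \leq |\sqrt{2u/m} - \sqrt{2v/m}|$.
	In polar coordinates, $r(u)$ is the $L^d$-norm of $b_u$ with respect to the uniform distribution on the unit sphere.
	The triangle inequality for this norm gives the first inequality.

	\textit{Ad b):}
	We have $h = \eta \circ \rho$ for an increasing homeomorphism $\eta: [0, \infty) \to [h(0), \infty)$.
	The value $\eta^{-1}(t)$ is the volume radius of $\{h < t\}$.
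	As $h$ is convex, $\eta^{-1}$ is concave by the Brunn--Minkowski inequality.
	Furthermore, $T_\xi = \eta^{-1} \circ \ell \circ \eta$, where $\ell(t) = \xi^{-1/N} t$ if $N < \infty$ and $\ell(t) = t - \ln \xi$ if $N = \infty$.
	In both cases $\ell$ is affine with slope $\xi^{-1/N}$, and $\ell(t) \geq t$ on $[h(0), \infty)$.
	Difference quotients of a concave function do not increase when both points move to the right.
	So for $h(0) \leq t < t'$
	\[
		0 \leq \eta^{-1}(\ell(t')) - \eta^{-1}(\ell(t)) \leq \xi^{-1/N} \big(\eta^{-1}(t') - \eta^{-1}(t)\big). \qedhere
	\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm: ergodicity}]
	\textit{Ad a):}
	Here $\Sl(x, \cdot) = \int_0^\infty U_{V(x)+t}\, e^{-t}\, \d t$.
	Theorem \ref{Thm: slices}.a), the concavity of the square root and Lemma \ref{L: Lipschitz}.a) give for all $t \geq 0$
	\[
		W_2\big(U_{V(x)+t}, U_{V(y)+t}\big) \leq A_\kappa \big|\sqrt{2V(x)/m} - \sqrt{2V(y)/m}\big| \leq A_\kappa \sqrt{\kappa}\, \|x-y\|.
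	\]
	Since $A_\kappa \sqrt{\kappa} = (\kappa+1)/2$, the claim follows from \eqref{Eq: mixtures}.

	\textit{Ad b):}
	It suffices to treat $\mu = \delta_x$ and $\nu = \delta_y$.
	Run Construction \ref{C: radii} from $x$ and from $y$ with the same variables $\xi_k, B_k$, and call the resulting radii $R_n$ and $R_n'$.
	By Lemma \ref{L: Lipschitz},
	\[
		|R_n - R_n'| \leq \sqrt{\kappa}\, \|x-y\| \prod_{k=1}^{n} \xi_k^{-1/N} \prod_{k=1}^{n-1} B_k.
	\]
	We have $\E \xi_k^{-q/N} = N/(N-q)$ and $\E B_k^q = d/(d+q)$, and therefore
	\[
		W_q\big(\Pi(\delta_x, n), \Pi(\delta_y, n)\big) \leq \sqrt{\kappa}\, \Big(\frac{d+q}{d}\Big)^{1/q} \theta^n\, \|x-y\|.
	\]
	Inserting this into \eqref{Eq: de-initialization bound}, with the constant from Theorem \ref{Thm: slices}, proves the bound.
	Finally, $\theta < 1$ is equivalent to $N > d+q$, and
	\[
		\gamma = \frac{\|B_1\|_2}{\|B_1\|_q} \leq \frac{\|B_1\|_2}{\|B_1\|_1} = \frac{d+1}{\sqrt{d(d+2)}} \leq \frac{2}{\sqrt{3}}. \qedhere
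	\]
\end{proof}

\begin{example*}
	After a translation, the logistic posterior satisfies Assumption \ref{A: target} with $m = 1$, $L = \kappa$ and $p = e^{-V}$.
	So for $\delta \in (0,1)$ we have $W_1(\mu \Sl^n, \pi) \leq \delta\, W_1(\mu, \pi)$ as soon as
	\[
		n \geq (d+1) \ln \frac{5(\kappa+1)}{4\delta}.
	\]
	The data enter this number of steps only through the logarithm of $\kappa + 1$.
\end{example*}

\begin{example}[Heavy tails]
	For every $V$ as in Assumption \ref{A: potential}, the density $p = (1+V)^{-N}$ is $N$-admissible.
	A multivariate $t$-distribution with $k > 1$ degrees of freedom and arbitrary scale matrix is $(d+k)$-admissible, with a quadratic $V$.
	For $q = 1$ we obtain the rate $\theta = d(d+k)/((d+1)(d+k-1))$.
	In the rotationally invariant case this is the exact contraction rate \citep[Theorem 2.4 and Proposition 2.5]{schaer2023}.
\end{example}

The usual perturbation argument (see \citealp{rudolf2018}) now controls the bias caused by sampling the slices inexactly.

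\begin{corollary}
	Impose Assumption \ref{A: target} with a log-concave $p$.
	Let $\tilde{\Sl}$ be a Markov kernel with $W_1(\tilde{\Sl}(x, \cdot), \Sl(x, \cdot)) \leq \delta$ for all $x \in \R^d$.
	Then every invariant distribution $\tilde{\pi}$ of $\tilde{\Sl}$ with finite first moment satisfies
	$W_1(\tilde{\pi}, \pi) \leq \big(1 + \tfrac54 (\kappa+1) d\big)\, \delta$.
\end{corollary}

\begin{proof}
	By \eqref{Eq: mixtures} we have $W_1(\tilde{\pi}, \tilde{\pi} \Sl) \leq \delta$, and by \eqref{Eq: intro n steps} we have $W_1(\tilde{\pi} \Sl^n, \pi) \to 0$.
	Hence $W_1(\tilde{\pi}, \pi) \leq \sum_{n \geq 0} W_1(\tilde{\pi} \Sl^n, \tilde{\pi} \Sl^{n+1}) \leq \delta + \delta \sum_{n \geq 1} \Dob_1(\Sl^n)$.
	Now use \eqref{Eq: intro n steps} and $\sum_{n \geq 1} (d/(d+1))^n = d$.
\end{proof}

\subsection{Lower bounds}\label{S: Lower bounds}

In the log-concave case, no target in our class has a better rate than the one in Theorem \ref{Thm: ergodicity}.

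\begin{proposition}
	Impose Assumption \ref{A: target} with a log-concave $p$.
	Then $\Dob_q(\Sl^n) \geq (d/(d+q))^{n/q}$ for all $n \in \N$ and $q \in [1,2]$.
\end{proposition}

\begin{proof}
	Let $x$ be a point of $\{V = u\}$ closest to the origin, so that $\sqrt{2u/L} \leq \|x\| \leq r(u) = \rho(x)$.
	In Construction \ref{C: radii} with $X_0 = x$ we have $R_n \geq \|x\| B_1 \cdots B_{n-1}$.
	By \eqref{Eq: ball moments}, a random vector $X_n \sim \Sl^n(x, \cdot)$ thus satisfies $\|X_n\|_q \geq (d/(d+q))^{n/q} \|x\|$.
	For $Y \sim \pi$ we have $\|Y\|_q < \infty$ and
	\[
		\Dob_q(\Sl^n) \geq \frac{W_q(\delta_x \Sl^n, \pi)}{W_q(\delta_x, \pi)} \geq \frac{(d/(d+q))^{n/q} \|x\| - \|Y\|_q}{\|x\| + \|Y\|_q}.
	\]
	Let $u \to \infty$.
\end{proof}

We turn to the prefactor.
Let $\mathcal{D}_q(d,n,\kappa)$ be the supremum of $\Dob_q(\Sl^n)$ over all densities $p = e^{-V}$ on $\R^d$ such that $V$ satisfies Assumption \ref{A: potential} with $L/m = \kappa$.

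\begin{theorem}\label{Thm: lower bound}
	Let $\kappa \geq 1$ and $q \in [1,2]$.
	\begin{enumerate}[label=\alph*)]
		\item If $n_d \in \N$ and $n_d/d \to t \in [0, \infty)$, then
		\[
			\frac{\kappa+1}{2}\, e^{-t} \leq \liminf_{d \to \infty} \mathcal{D}_q(d, n_d, \kappa) \leq \limsup_{d \to \infty} \mathcal{D}_q(d, n_d, \kappa) \leq \Lambda_\kappa\, \frac{\kappa+1}{2}\, e^{-t}.
		\]
		\item We have $\sup_{d} \mathcal{D}_q(d, 1, \kappa) = \lim_{d \to \infty} \mathcal{D}_q(d, 1, \kappa) = (\kappa+1)/2$.
		\item Neither inequality of Theorem \ref{Thm: slices} holds in all dimensions with a constant smaller than $A_\kappa$, even if $W_2$ is replaced by $W_1$.
	\end{enumerate}
\end{theorem}

The extremal potentials combine two effects.
One stiff coordinate makes the level sensitive to the initial state, which contributes the factor $\sqrt{\kappa}$.
In high dimension the mass of a slice concentrates where its cross-section is widest.
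An inclined wall pushes this place sideways as the slice grows, which contributes the factor $A_\kappa$.

\begin{construction}\label{C: extremal}
	Fix $\varepsilon > 0$.
	Let $\chi(a) := a^2/2$ for $a \in [0, \varepsilon]$ and $\chi(a) := \varepsilon a - \varepsilon^2/2$ for $a > \varepsilon$.
	Consider the cone $\mathsf{C} := \{(s,b) \in \R^2 \mid |b| \leq 1 + s/\sqrt{\kappa}\}$ and the function
	\[
		F(z,s,b) := \frac{\kappa z^2 + s^2 + b^2}{2} + (\kappa - 1)\, \chi\big(\dist((s,b), \mathsf{C})\big), \qquad (z,s,b) \in \R^3.
	\]
	For $d \geq 3$ write the points of $\R^d$ as $(z,s,y) \in \R \times \R \times \R^{d-2}$.
	Let $J(z,s,y) := (z,s,\|y\|)$, which is $1$-Lipschitz, and set $V_d := F \circ J$.

	By rotational symmetry, $\dist((s,\|y\|), \mathsf{C})$ is the distance from $(s,y)$ to the convex cone $\mathsf{C}_d := \{\|y\| \leq 1 + s/\sqrt{\kappa}\}$.
	The function $\chi(\dist(\cdot, \mathsf{C}_d))$ is the Moreau envelope of the convex function $\varepsilon \dist(\cdot, \mathsf{C}_d)$, so it is convex with a $1$-Lipschitz gradient.
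	It does not involve $z$.
	Hence $V_d$ satisfies Assumption \ref{A: potential} with $m = 1$ and $L = \kappa$.
	We mark the objects associated with $V_d$ by an index $d$.

	Let $f(b) := \min_{z,s} F(z,s,b)$, and let $w(b) = (0, s(b), b)$ be the unique point where this minimum is attained.
	The function $f(b) - b^2/2$ is even, convex, non-negative and $\kappa\varepsilon$-Lipschitz, and it vanishes at $0$.
	In particular, $f$ is an increasing homeomorphism of $[0, \infty)$.
\end{construction}

\begin{proof}[Proof of Theorem \ref{Thm: lower bound}]
	We start with two computations for Construction \ref{C: extremal}.
	Since $(0,1) \in \mathsf{C}$, we have $w(1) = (0,0,1)$.
	Set $s_* := (\kappa-1)\varepsilon/(2\sqrt{\kappa})$.
	For $s$ near $s_*$, the distance from $(s, 1+\varepsilon)$ to $\mathsf{C}$ equals $(\sqrt{\kappa}\,\varepsilon - s)/\sqrt{\kappa+1}$ and lies in $(0, \varepsilon)$.
	Thus
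	\[
		\partial_s F(0, s, 1+\varepsilon) = s - \frac{\kappa-1}{\kappa+1} \big(\sqrt{\kappa}\,\varepsilon - s\big),
	\]
	which vanishes at $s_*$.
	By convexity $w(1+\varepsilon) = (0, s_*, 1+\varepsilon)$, and so
	\begin{equation}\label{Eq: displacement}
		\|w(1+\varepsilon) - w(1)\| = \varepsilon \sqrt{1 + \frac{(\kappa-1)^2}{4\kappa}} = A_\kappa\, \varepsilon.
	\end{equation}
	Secondly, the properties of $f$ give for $1 \leq b_0 < b_1$
	\begin{equation}\label{Eq: level increment}
		\sqrt{2f(b_1)} - \sqrt{2f(b_0)} \leq \frac{b_1^2 - b_0^2 + 2\kappa\varepsilon (b_1 - b_0)}{b_1 + b_0} \leq (1 + \kappa\varepsilon)(b_1 - b_0).
	\end{equation}

	\textit{Ad a):}
	The upper bound follows from Theorem \ref{Thm: ergodicity}.b), since $\gamma \to 1$ and $\theta^{n_d} \to e^{-t}$.
	For the lower bound we may assume $q = 1$.
	Set $b_0 := e^t$, $b_1 := (1+\varepsilon) e^t$ and $x_i := (\sqrt{2f(b_i)/\kappa}, 0, 0) \in \R^d$ for $i \in \{0,1\}$.
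	Then $V_d(x_i) = f(b_i)$, and \eqref{Eq: level increment} gives
	\begin{equation}\label{Eq: initial distance}
		\|x_1 - x_0\| \leq (1 + \kappa\varepsilon)\, \varepsilon\, e^t/\sqrt{\kappa}.
	\end{equation}

	First keep $d$ fixed, and let $\Sl_\beta$ be the slice sampler for $e^{-\beta V_d}$, where $\beta > 0$.
	The dilation by $\sqrt{\beta}$ does not change Dobrushin coefficients.
	It turns $\Sl_\beta$ into the slice sampler for the potential $\beta V_d(\cdot/\sqrt{\beta})$, which again has $m = 1$ and $L = \kappa$.
	Hence $\Dob_1(\Sl_\beta^{n_d}) \leq \mathcal{D}_1(d, n_d, \kappa)$.
	For $\Sl_\beta$ we have $T_\xi(a) = r_d(r_d^{-1}(a) - \beta^{-1} \ln \xi)$.
	So, starting from $x_i$ and letting $\beta \to \infty$, the radius $R_{n_d}$ converges almost surely to
	\[
		R_{d,i} := r_d\big(f(b_i)\big)\, B_1 \cdots B_{n_d - 1}.
	\]
	Consequently $\Sl_\beta^{n_d}(x_i, \cdot)$ converges weakly to $\nu_{d,i} := \E\, D_d(R_{d,i}, \cdot)$.
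	By lower semi-continuity, and because $J$ is $1$-Lipschitz,
	\[
		\mathcal{D}_1(d, n_d, \kappa) \geq \frac{W_1\big(J(\nu_{d,0}), J(\nu_{d,1})\big)}{\|x_1 - x_0\|},
	\]
	where $J(\cdot)$ denotes the image measure.

	Now let $d \to \infty$.
	The variable $-\ln(B_1 \cdots B_{n_d-1})$ has mean $(n_d-1)/d \to t$ and variance $(n_d-1)/d^2 \to 0$.
	Together with Lemma \ref{L: concentration}.a), this shows $R_{d,i} \to b_i e^{-t}$ in probability.
	By Lemma \ref{L: concentration}.b) and dominated convergence, $J(\nu_{d,0})$ and $J(\nu_{d,1})$ converge weakly to the Dirac measures at $w(1)$ and $w(1+\varepsilon)$.
	Using lower semi-continuity again, with \eqref{Eq: displacement} and \eqref{Eq: initial distance}, we arrive at
	\[
		\liminf_{d \to \infty} \mathcal{D}_1(d, n_d, \kappa) \geq \frac{A_\kappa \sqrt{\kappa}}{1 + \kappa\varepsilon}\, e^{-t}.
	\]
	Let $\varepsilon \to 0$.

	\textit{Ad b):}
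	Combine a) for $n_d = 1$ with Theorem \ref{Thm: ergodicity}.a).

	\textit{Ad c):}
	Consider the slices of $V_d$ with volume radii $1$ and $1+\varepsilon$.
	By Lemma \ref{L: concentration}.b) and \eqref{Eq: displacement}, the lower limit of the $W_1$-distance between their uniform distributions is at least $A_\kappa \varepsilon$.
	Their levels converge to $f(1)$ and $f(1+\varepsilon)$, and $\sqrt{2f(1+\varepsilon)} - \sqrt{2f(1)} \leq (1 + \kappa\varepsilon)\varepsilon$ by \eqref{Eq: level increment}.
	Let $\varepsilon \to 0$.
\end{proof}

\begin{remark}
	For $q = 1$ the lower bounds persist if we only compare with $\nu = \pi$.
	Indeed, let $\pi_\delta$ be $\pi$ conditioned on the ball of radius $\delta$ around $x$, and let $c$ be the $\pi$-measure of this ball.
	Then $\mu := \pi + c(\delta_y - \pi_\delta)$ is a probability measure.
	By Kantorovich--Rubinstein duality,
	\[
		\frac{W_1(\mu \Sl^n, \pi)}{W_1(\mu, \pi)} = \frac{W_1(\delta_y \Sl^n, \pi_\delta \Sl^n)}{W_1(\delta_y, \pi_\delta)}.
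	\]
	As $\Dob_1(\Sl^n)$ is finite, the right hand side tends to $W_1(\delta_y \Sl^n, \delta_x \Sl^n)/\|x-y\|$ for $\delta \to 0$.
	So for every $\kappa > 1$ there are targets with condition number $\kappa$ that violate \eqref{Eq: elliptical}.
\end{remark}

\begin{remark}
	For more than one step, Theorem \ref{Thm: lower bound} determines the high-dimensional worst case only up to the factor $\Lambda_\kappa$.
	This factor is smaller than $2.16$ and tends to $1$ as $\kappa \to 1$.
	We do not know whether it can be removed.
\end{remark}

\appendix
\section*{Appendix}

\section{Auxiliary lemmas for Section \ref{S: Slices}}

\begin{lemma}\label{L: matrix}
	Let $\sigma > 0$, and let $C \in \R^{d \times d}$ be symmetric with eigenvalues $c_1, \ldots, c_d \geq \sigma$.
	Then there exists a symmetric matrix $M$ with $\tr M = d$ and
	\[
		\tr(MCM) + \sigma \|M - I\|_F^2 \leq d\, (\det C)^{1/d}.
	\]
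\end{lemma}

\begin{proof}
	Take $M := a (C + \sigma I)^{-1}$, where $1/a := d^{-1} \sum_{i} (c_i + \sigma)^{-1}$.
	Then $\tr M = d$, and the left hand side equals $\tr(M(C + \sigma I)M) - \sigma d = d(a - \sigma)$.
	The function $t \mapsto (e^t + \sigma)^{-1}$ has second derivative $e^t(e^t - \sigma)/(e^t + \sigma)^3$, so it is convex on $[\ln \sigma, \infty)$.
	Jensen's inequality at the points $\ln c_i$ gives $1/a \geq ((\det C)^{1/d} + \sigma)^{-1}$, that is, $a - \sigma \leq (\det C)^{1/d}$.
\end{proof}

\begin{lemma}\label{L: local to global}
	Let $g$ be a map from $(0, \infty)$ to a metric space.
	If $\limsup_{b \to a} \dist(g(a), g(b))/|b-a| \leq c$ for all $a > 0$, then $g$ is $c$-Lipschitz.
\end{lemma}

\begin{proof}
	The map $g$ is continuous.
	For $a < b$ and $c' > c$, the set of all $t \in [a,b]$ with $\dist(g(a), g(t)) \leq c'(t-a)$ therefore has a largest element.
	If this element were smaller than $b$, the hypothesis at this point and the triangle inequality would produce a larger one.
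\end{proof}

\section{Auxiliary lemma for Section \ref{S: Lower bounds}}

\begin{lemma}\label{L: concentration}
	In Construction \ref{C: extremal}, the following holds for all $b > 0$ as $d \to \infty$.
	\begin{enumerate}[label=\alph*)]
		\item We have $r_d(f(b)) \to b$.
		\item If $a_d \to b$, then $r_d^{-1}(a_d) \to f(b)$, and $J(D_d(a_d, \cdot))$ converges weakly to $\delta_{w(b)}$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	Polar coordinates in $\R^{d-2}$ and the identity $\omega_{d-2}/\omega_d = d/(2\uppi)$ show that every Borel set $\mathsf{E} \subseteq \R^2 \times (0, \infty)$ satisfies
	\begin{equation}\label{Eq: polar}
		\frac{\lambda_d(J^{-1}(\mathsf{E}))}{\omega_d} = \frac{d(d-2)}{2\uppi} \int_{\mathsf{E}} c^{d-3}\ \lambda_3\big(\d(z,s,c)\big).
	\end{equation}

	\textit{Ad a):}
	The set $\mathsf{E} := \{(z,s,c) \mid c > 0,\ F(z,s,c) < f(b)\}$ is open and bounded, and the supremum of $c$ on it is $b$.
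	So the $d$th root of \eqref{Eq: polar}, which is $r_d(f(b))$, converges to $b$.

	\textit{Ad b):}
	Set $u_d := r_d^{-1}(a_d)$.
	For $\delta \in (0,b)$, part a) gives $r_d(f(b-\delta)) < a_d < r_d(f(b+\delta))$ for all large $d$.
	Hence $u_d \to f(b)$.

	Let $\mathsf{O} \subseteq \R^3$ be an open neighbourhood of $w(b)$.
	As $\delta \to 0$, the compact sets $\{(z,s,c) \mid c \geq b - \delta,\ F(z,s,c) \leq f(b) + \delta\}$ decrease to $\{w(b)\}$.
	So one of them, with $\delta \in (0,b)$, is contained in $\mathsf{O}$.
	For large $d$, all points of $\{F < u_d\} \setminus \mathsf{O}$ then satisfy $c < b - \delta$, and \eqref{Eq: polar} yields
	\[
		D_d\big(a_d, J^{-1}(\R^3 \setminus \mathsf{O})\big) \leq \frac{d(d-2)}{2\uppi}\, \lambda_3\big(\{F \leq f(b) + \delta\}\big)\, \frac{(b-\delta)^{d-3}}{a_d^{\,d}} \longrightarrow 0. \qedhere
	\]
\end{proof}

\end{document}
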